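# Unlabeled Clients Can Remove the Hypernetwork's Complexity from Federated Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetworks can personalize models for federated clients that hold no labels. The guarantee of Zakerinia, Scott and Lampert (2025) for this setting contains a term of order $\sqrt{K/n_L}$, where $K$ is the complexity of the hypernetwork and $n_L$ is the number of labeled clients. Neither unlabeled clients nor larger local datasets reduce this term. Under the same assumptions, we prove a bound in which it is capped at a constant and multiplied by an observable quantity: the error with which one client's loss can be imputed from other clients. The bound therefore also covers deterministic hypernetworks of any size. With nearest-neighbor imputation and large local datasets, the term becomes $\sqrt{J\min\{J,K\}}/n_L$ for $J$ client types, and $n_L^{-1/d}\min\{1,\sqrt{K/n_L}\}$ for a $d$-dimensional family of clients. The training error need not be small. We show that both rates are minimax optimal up to an iterated logarithm, and that no bound which sees the unlabeled clients only through the regularizer can attain them.

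## 1 Introduction

In federated learning (McMahan et al., 2017), clients train models together while keeping their data local. Their distributions usually differ, so each client should receive its own model. Often only a few clients have labels. FLowDUP (Zakerinia, Scott and Lampert, 2025) handles this with a hypernetwork that maps an unlabeled dataset to a model in a low-dimensional subspace.

The main theorem of that work bounds the risk over all clients by the training risk of the labeled clients plus two terms. The *within-client term* accounts for each client having only $m$ examples. The *between-client term* accounts for only $n_L$ of the $n$ clients being labeled. It has order $\sqrt{(1-n_L/n)K/n_L}$, where $K$ is proportional to the squared norm of the hypernetwork. This term ignores $m$, grows when unlabeled clients are added, and is vacuous once $K\gg n_L$. Fast-rate techniques reduce it to $K/n_L$ at best, which is vacuous in the same regime.

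**We show that unlabeled clients can remove this dependence on the hypernetwork.** The model generated for an unlabeled client is known, so it can be evaluated on the data of a similar labeled client. How much this substitution distorts the loss can be checked on other labeled clients. The check involves the client models alone, and the hypernetwork plays no part in it.

The table compares between-client terms for $n\ge2n_L$. It omits logarithms and terms that vanish as $m\to\infty$, and $\hat\epsilon_2$ denotes the observed imputation error.

| Bound | Between-client term |
|---|---|
| Zakerinia, Scott and Lampert (2025) | $\sqrt{K/n_L}$ |
| Fast-rate and Bernstein bounds, best case | $K/n_L$ |
| This paper, any federation | $\hat\epsilon_2\min\{1,\sqrt{K/n_L}\}+1/n_L$ |
| This paper, $d$-dimensional family, $d\ge3$ | $n_L^{-1/d}\min\{1,\sqrt{K/n_L}\}$ |
| This paper, $J$ client types | $\sqrt{J\min\{J,K\}}/n_L$ |

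We make three contributions:

- We prove a two-sided, fully empirical bound that needs no assumption on how the clients are related (Theorems 4.1 and A.1).
- We derive its rates for nearest-neighbor imputation (Theorem 4.2).
- We prove matching lower bounds for all valid risk certificates, and show that the earlier way of using unlabeled clients cannot give these rates (Theorem 4.3).

## 2 Background

**Notation.** Client $i\in\{1,\dots,n\}$ has a distribution $D_i$ and a sample $S_i=(X_i,Y_i)$ of $m$ i.i.d. examples. The samples are independent. Labels are revealed on a uniformly random set $L$ of $n_L<n$ clients, drawn independently of the samples. Its complement $U$ has size $n_U$. We write $\langle x\rangle_I=|I|^{-1}\sum_{i\in I}x_i$. All functions are assumed measurable, and $c$ denotes a positive absolute constant that may change between occurrences.

The loss takes values in $[0,1]$. For a model $f\in\mathcal F$, let $R_i(f)$ be its risk under $D_i$ and $r_i(f)$ its mean loss on $S_i$. An algorithm $A\in\mathcal A$ maps $X_i$ to a distribution $A(X_i)$ over models. Any function of $f$ attached to client $i$ extends by averaging to algorithms, and to distributions $\rho$ over algorithms. For example, $r_i(\rho)=\mathbb E_{A\sim\rho}\mathbb E_{f\sim A(X_i)}r_i(f)$. The true risk and the training risk are

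$$\mathcal R(\rho)=\frac1n\sum_{i=1}^nR_i(\rho),\qquad \widehat{\mathcal R}(\rho)=\langle r(\rho)\rangle_L .$$

**The existing bound.** Fix a meta-prior $\pi$ over algorithms and a hyper-prior $\mathcal P$ over priors on $\mathcal F$. For hyper-posteriors $\mathcal Q(A)$, put

$$K=\mathrm{KL}(\rho\|\pi),\qquad \kappa_i(A)=\mathbb E_{P\sim\mathcal Q(A)}\mathrm{KL}(A(X_i)\|P),\qquad C(A)=\mathrm{KL}(\mathcal Q(A)\|\mathcal P)+\sum_{i=1}^n\kappa_i(A).$$

Theorem A.1 of Zakerinia, Scott and Lampert (2025) states that, with probability at least $1-\delta$, all $\rho$ and $\mathcal Q$ satisfy

$$\mathcal R(\rho)\le\widehat{\mathcal R}(\rho)+\sqrt{\Big(1-\frac{n_L}n\Big)\frac{K+c_1}{2n_L}}+T_{\rm in},\qquad T_{\rm in}=\mathbb E_{A\sim\rho}\sqrt{\frac{C(A)+\log\frac{8mn}\delta+1}{2mn}},\tag{1}$$

where $c_1$ is logarithmic in $n_L/\delta$.

**Hypernetworks in a subspace.** In FLowDUP a model is a vector in $\mathbb R^k$, and a hypernetwork with weights $\psi'_h$ defines $A(X)=\mathcal N(h(X;\psi'_h),\alpha_\theta\mathrm{Id})$. One takes $\rho=\mathcal N(\psi_h,\alpha_h\mathrm{Id})$ and $\pi=\mathcal N(0,\alpha_h\mathrm{Id})$. Priors have the form $\mathcal N(\psi'_r,\alpha_\theta\mathrm{Id})$. Their center $\psi_r'$ has law $\mathcal N(\psi_r,\alpha_r\mathrm{Id})$ under $\mathcal Q$ and $\mathcal N(0,\alpha_r\mathrm{Id})$ under $\mathcal P$. These choices turn (1) into Theorem 4.1 of that paper. As in its proof, risks include the average over $A(X_i)$.

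## 3 Risk certificates with unlabeled clients

### 3.1 Imputed training risk

Choose $1\le n_V\le\min\{n_L,n_U\}$. Split $L$ uniformly at random into a *validation set* $V$ of size $n_V$ and a *pilot set* $I_0$ of size $n_0=n_L-n_V$. The split is used only for the certificate. The hypernetwork may be trained on all the data.

For each $i\notin I_0$, choose a *proxy loss* $g_i:\mathcal F\to[0,1]$. The proxies may depend on $I_0$, its labels, and all of $X_1,\dots,X_n$. They may not depend on other labels or on which other clients are labeled. With residuals $e_i=r_i-g_i$, the *imputed training risk* is

$$\widehat{\mathcal R}_g(\rho)=\frac1n\Big[\sum_{i\in L}r_i(\rho)+\sum_{i\in U}\big(g_i(\rho)+\langle e(\rho)\rangle_V\big)\Big].\tag{2}$$

If $V=L$ and $g_i\equiv\frac12$, this is $\widehat{\mathcal R}(\rho)$.

### 3.2 Imputation error

For a prior $P$, define

$$\Delta_i(P)=\Big(\frac4m\log\mathbb E_{f\sim P}\exp\Big(\frac m4e_i(f)^2\Big)\Big)^{1/2}\in[0,1].$$

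This is a soft maximum of $|e_i(f)|$ over models. Fix a nonempty set $\mathfrak H$ of admissible hyper-posteriors, which may be the set of all of them. For $p\in\{1,2\}$ let

$$\hat\epsilon_p=\sup_{\mathcal Q'\in\mathfrak H}\big(\mathbb E_{P\sim\mathcal Q'}\langle\Delta(P)^p\rangle_V\big)^{1/p}.\tag{3}$$

Both numbers are observable, $\hat\epsilon_1\le\hat\epsilon_2$, and neither involves the hypernetwork.

### 3.3 Nearest-neighbor proxies

Fix a feature map $\Phi$ from inputs to a separable Hilbert space, with $\|\Phi\|\le a$. Let $\hat z_i$ be its mean over $X_i$. Let $\nu(i)\in I_0$ minimize $\|\hat z_i-\hat z_j\|$ over $j\in I_0$, with ties broken by index, and set

$$g_i=r_{\nu(i)}.\tag{4}$$

In FLowDUP, evaluating this proxy means sending a $k$-dimensional model to client $\nu(i)$, which returns its loss. Pseudo-labels from a predictor trained on $I_0$ would also give admissible proxies.

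## 4 Theory

We first state the bound for FLowDUP. Appendix A contains the general version and its proof. Write

$$\gamma=\Big(1+\frac1{n_U}\Big)\Big(\frac1{n_V}+\frac1{n_U}\Big),\qquad \Lambda=\log\frac{24\log_2(2n_V)}\delta,\qquad b=\sup_{i,f}\max\{g_i(f),1-g_i(f)\}\le1.$$

For $K,\kappa\ge0$, let $\sigma=\min\{b,\sqrt{2\hat\epsilon_2^2+4\kappa/m}\}$. The new between-client term is

$$T_{\rm btw}(K,\kappa)=\frac{n_U}n\left[\min\Big\{\frac32\,\sigma\sqrt{\gamma(K+\Lambda)},\ \ 3\hat\epsilon_1+4\sqrt{\frac\kappa m}\Big\}+\frac{9\Lambda}{n_V}\right].\tag{5}$$

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and $B\in[0,\infty]$, and let $\mathfrak H$ consist of the Gaussian hyper-posteriors with $\|\psi_r\|\le B$. For any client distributions and any admissible proxies, with probability at least $1-\delta$, all $\psi_h$ and all $\psi_r$ with $\|\psi_r\|\le B$ satisfy*

$$\big|\mathcal R(\rho)-\widehat{\mathcal R}_g(\rho)\big|\le T_{\rm btw}\Big(\frac{\|\psi_h\|^2}{2\alpha_h},\kappa\Big)+T_{\rm in},\qquad \kappa=\max_{I\in\{V,U\}}\frac1{|I|}\sum_{i\in I}\frac{\mathbb E_{\psi_h',\psi_r'}\|h(X_i;\psi'_h)-\psi'_r\|^2}{2\alpha_\theta}.$$

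*With the second entry of the minimum in (5), this also holds for deterministic hypernetworks, that is, for $\alpha_h=0$.*

**Discussion.** The term $T_{\rm in}$ is the same as in (1). The first entry of the minimum in (5) is essentially the old between-client term multiplied by $\sigma$. The second entry does not contain $\|\psi_h\|$ at all. There, transfer to unlabeled clients is governed by the imputation error and by $\kappa/m$, where $\kappa$ is FLowDUP's regularizer per client.

The old bound is nearly a special case. If $n_L\le n/2$, $V=L$ and $g_i\equiv\frac12$, then $\widehat{\mathcal R}_g=\widehat{\mathcal R}$ and

$$T_{\rm btw}\le\sqrt{\frac98\cdot\frac{n_U+1}n\cdot\frac{K+\Lambda}{2n_L}}+\frac{9\Lambda}{n_L}.$$

For any proxy, one can also report the smaller of the two bounds after halving $\delta$. Since our bound is two-sided, a minimizer of $\widehat{\mathcal R}_g+T_{\rm btw}+T_{\rm in}$ has risk at most $\inf(\mathcal R+2T_{\rm btw}+2T_{\rm in})$.

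**Rates.** Validity needs no relation between clients, but the size of the bound depends on one. Let $z_i=\mathbb E_{D_i}\Phi(x)$, and suppose that for some $\epsilon_0\in[0,1]$,

$$\sup_f|R_i(f)-R_j(f)|\le\epsilon_0+\|z_i-z_j\|\qquad\text{for all }i,j.\tag{6}$$

Here $\epsilon_0$ measures differences that the embedded marginals do not reveal. A Lipschitz constant can be absorbed into $\Phi$, since rescaling $\Phi$ leaves (4) unchanged. Let $J(t)$ be the least number of groups of diameter at most $t$ into which $z_1,\dots,z_n$ can be partitioned. We consider two cases.

- The federation has *$J$ types* if $\epsilon_0=0$ and the $z_i$ take at most $J$ values. For example, clients that differ only by one of four image rotations have four types, provided $\Phi$ separates the rotations.
- It is *$d$-dimensional* if $J(t)\le(J_0/t)^d$ for $0<t\le1$. Mixtures of $d+1$ distributions with affinely independent embeddings are an example with $\epsilon_0=0$.

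Let $H=\sup_{\mathcal Q'\in\mathfrak H}\mathrm{KL}(\mathcal Q'\|\mathcal P)$, which is $B^2/(2\alpha_r)$ for FLowDUP. Let $\omega\le1$ be the largest fraction of $V$ assigned to a single pilot client.

**Theorem 4.2.** *Let $n\ge2n_L\ge4$ and $n_V=\lfloor n_L/2\rfloor$, and use the proxies (4). Fix $K\in[1,\infty]$ and $\kappa\ge0$, and put*

$$\epsilon_m=\sqrt{\frac{\kappa+(1+a^2)\log(2n_L)+H\,\mathbb E\omega}m}.$$

*(a) For $J\le n_L$ types,*

$$\mathbb E\,T_{\rm btw}(K,\kappa)\le c\Lambda\Big(\frac{\sqrt{J\min\{J,K\}}}{n_L}+\epsilon_m\Big).$$

*(b) For a $d$-dimensional federation with $d\ge3$,*

$$\mathbb E\,T_{\rm btw}(K,\kappa)\le c\Lambda\big(\epsilon_0+J_0n_L^{-1/d}+\epsilon_m\big)\min\Big\{1,\sqrt{\frac K{n_L}}\Big\}.$$

Since $T_{\rm btw}$ is increasing in both arguments, these rates hold uniformly over posteriors with complexities at most $K$ and $\kappa$. The certificate needs no knowledge of $J$, $d$ or $\epsilon_0$.

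For illustration, let $J,a,\kappa,H$ be bounded, $K\ge n_L$ and $m\ge n_L^2$. The between-client term of (1) is then at least $\frac12$. The entire error in Theorem 4.1 is of order $1/n_L$, up to logarithms.

**Optimality.** Consider a finite class $\mathcal A$ with uniform $\pi$ and a single prior $P$, so that $H=0$. A *certificate* is any function $\mathsf B(A)$ of the observations, possibly randomized, that is valid for every federation: with probability at least $1-\delta$, $\mathcal R(A)\le\mathsf B(A)$ for all $A$. Its *slack* is $\max_A(\mathsf B(A)-\mathcal R(A))$. With probability at least $1-\delta$, the slack of our certificate is at most $2\max_A(T_{\rm btw}+T_{\rm in})$.

**Theorem 4.3.** *Let $n\ge2n_L\ge4$, $m\ge1$, $K\ge1$ and $\delta\le1/100$. In each case below there is a learning problem in which every certificate has the stated slack with probability at least $1/50$, on some federation of the stated kind. In (a)–(c), $\log|\mathcal A|\le K$ and all $\kappa_i(A)=\log2$.*

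*(a) For $2\le J\le n_L$ types, the slack is at least $c\sqrt{J\min\{J,K\}}/n_L$.*

*(b) For $d$-dimensional federations with $a=\sqrt d$ and $J_0=2\sqrt d$, it is at least $c(\epsilon_0+n_L^{-1/d})\min\{1,\sqrt{K/n_L}\}$.*

*(c) If the certificate accesses unlabeled clients only through the numbers $\kappa_i(A)$, it is at least $c\min\{1,\sqrt{K/n_L}\}$, even for one type.*

*(d) Let $2\log(2n_L)\le\kappa\le m$. With $|\mathcal A|$ unrestricted and all $\kappa_i(A)\le\kappa$, it is at least $c\sqrt{\kappa/m}$, even for one type.*

For large $m$ and fixed $d$, parts (a) and (b) match Theorem 4.2 up to a factor of order $\Lambda$. Taking $J=n_L$ shows that $\sqrt{K/n_L}$ cannot be improved in the worst case, so a data-dependent factor such as $\sigma$ is needed. Part (c) shows that no sharper analysis of the quantities in (1) gives our rates. Together with (d), parts (a) and (b) show that each term of the hypernetwork-free bound is necessary.

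## 5 Related work

**Learning with unlabeled clients.** The setting and the term $T_{\rm in}$ come from Zakerinia, Scott and Lampert (2025), who combine the framework of Zakerinia, Behjati and Lampert (2024) with the transductive bound of Bégin et al. (2014). The closest earlier idea is that of Pentina and Lampert (2017), who evaluate predictors for unlabeled tasks on similar labeled tasks. Their bound has no hypernetwork term. However, it contains the joint errors $\min_f(R_i(f)+R_j(f))$, which are unobservable and need not vanish even for identical tasks. Our imputation error is observable and small for identical tasks. It is a softened form of the labeled discrepancy of Mohri and Muñoz Medina (2012). Representing tasks by mean embeddings follows Blanchard, Lee and Scott (2011).

**Control variates.** Equation (2) is the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976). It also underlies prediction-powered inference (Angelopoulos et al., 2023) and its uses in risk control and testing (Einbinder et al., 2024; Ashouritaklimi et al., 2026). For a single integral, nearest-neighbor control variates attain the rate $n^{-1/2-1/d}$ (Leluc et al., 2023; Blanchet et al., 2023). That rate and the random-sign method for its lower bound go back to Bakhvalov (1959). We need an error bar that is observable, valid without smoothness, and uniform over arbitrarily complex classes.

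**PAC-Bayesian theory.** Fast-rate meta-learning bounds (Guan and Lu, 2022; Zakerinia and Lampert, 2025) keep a term $K/n_L$. So do Bernstein-type bounds (Seldin et al., 2012; Mhammedi et al., 2019), even when applied to our residuals. Self-normalized bounds (Haddouche and Guedj, 2023; Chugg et al., 2023) avoid it, but contain an unobserved variance. Our Lemma A.2 combines the martingale of Serfling (1974), an inequality of Delyon (2009), and truncation in the spirit of Catoni (2012). Lemma A.3 then controls the unobserved variance at no complexity cost. It uses the optimism of empirical optima, familiar from stochastic programming (Mak, Morton and Wood, 1999).

## 6 Conclusion

Unlabeled clients can reduce, and even remove, the cost of the hypernetwork in a generalization bound. The gain is determined by an observable imputation error. When most clients are unlabeled, the resulting rates are optimal for clustered and for low-dimensional federations.

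The results have limits. We leave the within-client term unchanged, and the client models remain stochastic. Learning the center of the prior costs $H\,\mathbb E\omega/m$ inside $\epsilon_m^2$, which exceeds its cost in $T_{\rm in}$. The lower bounds concern the general theorem and do not use a particular architecture. Finally, (3) involves $k$-dimensional integrals and a supremum. We do not claim that it can be computed efficiently, and we report no experiments.

## Appendix A. Transductive multi-task learning with imputed losses

**Standard tools.** We use three facts.

1. *Change of measure:* $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.
2. If $Z$ is the centered mean of $N$ independent $[0,1]$-valued variables, then
$$\mathbb E e^{2NtZ^2}\le(1-t)^{-1/2}\qquad(0\le t<1).\tag{7}$$
This follows by integrating Hoeffding's bound $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/(8N)}$ over $\lambda\sim\mathcal N(0,4Nt)$.
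3. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4).

**Theorem A.1.** *Fix $\pi$, $\mathcal P$, $\mathfrak H$, a rule for choosing admissible proxies, and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\rho$ and all $\mathcal Q:\mathcal A\to\mathfrak H$ satisfy*

$$\big|\mathcal R(\rho)-\widehat{\mathcal R}_g(\rho)\big|\le T_{\rm btw}\big(\mathrm{KL}(\rho\|\pi),\kappa\big)+T_{\rm in},\qquad \kappa=\max_{I\in\{V,U\}}\frac1{|I|}\sum_{i\in I}\mathbb E_{A\sim\rho}\kappa_i(A).$$

The proof uses two lemmas. In both, $W$ is a fixed set of size $N=l+u$ with $1\le l\le u$. The set $V$ is a uniform $l$-subset of $W$, $U=W\setminus V$, and $\gamma=(1+1/u)(1/l+1/u)$.

For $\tau>0$, define the Huber function

$$\phi_\tau(x)=\begin{cases}x^2/(2\tau),&|x|\le3\tau,\\ 3|x|-9\tau/2,&|x|>3\tau.\end{cases}$$

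It satisfies $0\le\phi_\tau(x)\le\min\{x^2/(2\tau),3|x|\}$. The map $s\mapsto\phi_\tau(\sqrt s)$ is increasing with derivative at most $1/(2\tau)$. Hence, for $s\ge0$,

$$x^2\le y^2+s\quad\Longrightarrow\quad\phi_\tau(x)\le\phi_\tau(y)+\frac s{2\tau}.\tag{8}$$

**Lemma A.2.** *There is $w\in[\frac13,\frac23]$, depending only on $l$ and $u$, such that for all $x\in\mathbb R^W$ and all $\tau>0$,*

$$\mathbb E\exp\left(\frac{\langle x\rangle_U-\langle x\rangle_V-w\langle\phi_\tau(x)\rangle_U-(1-w)\langle\phi_\tau(x)\rangle_V}{\gamma\tau}\right)\le1.$$

*Proof.* Let $y_i$ be $x_i$ clipped to $[-3\tau,3\tau]$, so that $\phi_\tau(x_i)=y_i^2/(2\tau)+3|x_i-y_i|$.

Draw the elements of $V$ in random order $i_1,\dots,i_l$, and let $W_t=W\setminus\{i_1,\dots,i_{t-1}\}$. Then $\langle y\rangle_{W_{t+1}}-\langle y\rangle_{W_t}=(\langle y\rangle_{W_t}-y_{i_t})/(N-t)$. Telescoping gives

$$\langle y\rangle_U-\langle y\rangle_V=\frac Nl\big(\langle y\rangle_U-\langle y\rangle_W\big)=\sum_{t=1}^la_t\big(\langle y\rangle_{W_t}-y_{i_t}\big),\qquad a_t=\frac N{l(N-t)}.$$

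The coefficients satisfy

$$\sum_ta_t^2\le\frac{N^2}{l^2}\Big(1+\frac1u\Big)\sum_{j=u}^{N-1}\frac1{j(j+1)}=\gamma.$$

Delyon's inequality $e^{z-z^2/6}\le1+z+z^2/3$ holds for all real $z$. Indeed, the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Put $\lambda=1/(\gamma\tau)$ and apply the inequality with $z=-\lambda a_ty_{i_t}$. Given the past, $i_t$ is uniform on $W_t$. Using $1+s\le e^s$ and iterating conditional expectations, we get

$$\mathbb E\exp\Big(\lambda\big(\langle y\rangle_U-\langle y\rangle_V\big)-\frac{\lambda^2}2\sum_ta_t^2\Big[\tfrac13y_{i_t}^2+\tfrac23\langle y^2\rangle_{W_t}\Big]\Big)\le1.$$

Given the set $V$, the square bracket has mean $w_t\langle y^2\rangle_U+(1-w_t)\langle y^2\rangle_V$, where $w_t=\frac{2u}{3(N-t+1)}\in[\frac13,\frac23]$. Let $w=\sum_ta_t^2w_t/\sum_ta_t^2$. Jensen's inequality over the order, together with $\sum_t a_t^2\le\gamma$, yields

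$$\mathbb E\exp\Big(\lambda\Big[\langle y\rangle_U-\langle y\rangle_V-\frac{w\langle y^2\rangle_U+(1-w)\langle y^2\rangle_V}{2\tau}\Big]\Big)\le1.$$

Finally, both $3w$ and $3(1-w)$ are at least $1$, so

$$\langle x-y\rangle_U-\langle x-y\rangle_V\le3w\langle|x-y|\rangle_U+3(1-w)\langle|x-y|\rangle_V.$$

The exponent in the lemma is therefore at most the exponent in the preceding expectation. ∎

**Lemma A.3.** *For any fixed nonempty $\mathcal Z\subseteq[0,1]^W$, with probability at least $1-e^{-\Lambda}$,*

$$\sup_{z\in\mathcal Z}\big(\langle z\rangle_U+\langle z\rangle_V\big)\le3\sup_{z\in\mathcal Z}\langle z\rangle_V+\frac{4\Lambda}l.$$

*Proof.* We may replace $\mathcal Z$ by its closure. Let $z^*$ maximize $\langle z\rangle_W$. It does not depend on $V$. By the third standard fact and $2^{-s}\le1-s/2$ on $[0,1]$,

$$\mathbb E\,2^{-l\langle z^*\rangle_V}\le\exp\big(-l\langle z^*\rangle_W/2\big).$$

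By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\sup_z\langle z\rangle_W\le(2\log2)\langle z^*\rangle_V+\frac{2\Lambda}l\le\frac32\sup_z\langle z\rangle_V+\frac{2\Lambda}l.$$

The right side also bounds $\sup_z\langle z\rangle_V$. The claim follows from the identity $\langle z\rangle_U+\langle z\rangle_V=(1+l/u)\langle z\rangle_W+(1-l/u)\langle z\rangle_V$. ∎

*Proof of Theorem A.1.* We pass through the unobserved quantity $\widetilde{\mathcal R}(\rho)=\frac1n\sum_ir_i(\rho)$.

**Step 1: within clients.** This step follows Zakerinia, Scott and Lampert (2025), in two-sided form. For fixed models, let $Z=\frac1n\sum_i(R_i(f_i)-r_i(f_i))$. Apply (7) with $N=mn$ and $t=1-1/(2mn)$. Since $Z^2\le1$, this gives $\mathbb Ee^{2mnZ^2}\le e\sqrt{2mn}$.

Consider the prior that draws $P\sim\mathcal P$ and then $f_1,\dots,f_n$ independently from $P$. With probability at least $1-\delta/2$, the prior mean of $e^{2mnZ^2}$ is at most $2e\sqrt{2mn}/\delta\le8emn/\delta$. The distribution $\mathcal Q(A)\otimes A(X_1)\otimes\dots\otimes A(X_n)$ has divergence $C(A)$ from this prior. Change of measure and Jensen's inequality give, for all $A$ and $\mathcal Q$,

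$$2mn\big(\mathcal R(A)-\widetilde{\mathcal R}(A)\big)^2\le C(A)+\log\frac{8mn}\delta+1.$$

Hence $|\mathcal R(\rho)-\widetilde{\mathcal R}(\rho)|\le T_{\rm in}$.

**Step 2: the between-client events.** Condition on $I_0$ and on all samples, including the hidden labels. The functions $e_i$ and $\Delta_i$ are now fixed, and $V$ is a uniform subset of $W=\{1,\dots,n\}\setminus I_0$. Put $l=n_V$ and $u=n_U$. By (2),

$$\widetilde{\mathcal R}(\rho)-\widehat{\mathcal R}_g(\rho)=\frac un\,D,\qquad D=\langle e(\rho)\rangle_U-\langle e(\rho)\rangle_V.$$

Let $\mathcal T=\{2^j/(4l):j=0,\dots,\lceil\frac32\log_2(2l)\rceil\}$. We require the following events.

- For each $\tau\in\mathcal T$ and each sign, the $\pi$-mean of the exponential in Lemma A.2, with $x_i=\pm e_i(A)$, is at most $e^\Lambda$.
- For each $\tau\in\mathcal T$, Lemma A.3 holds for the vectors $z_i=\frac13\mathbb E_{P\sim\mathcal Q'}\phi_\tau(\Delta_i(P))$, $\mathcal Q'\in\mathfrak H$. These lie in $[0,1]^W$ however small $\tau$ is.
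- Lemma A.3 holds for the vectors $z_i=\mathbb E_{P\sim\mathcal Q'}\Delta_i(P)$, $\mathcal Q'\in\mathfrak H$.

Each event fails with probability at most $e^{-\Lambda}$, the first kind by Markov's inequality. There are $3|\mathcal T|+1\le12\log_2(2l)$ events, so all hold with probability at least $1-\delta/2$.

**Step 3: the bound without $K$.** For every $A$, $P$ and $i\in W$, Jensen's inequality and change of measure give

$$e_i(A)^2\le\Delta_i(P)^2+\frac4m\mathrm{KL}(A(X_i)\|P).\tag{9}$$

Take square roots and average over $A\sim\rho$, $P\sim\mathcal Q(A)$, and each of $U$ and $V$. By concavity of the square root and the third event,

$$|D|\le\mathbb E_A\big[\langle|e(A)|\rangle_U+\langle|e(A)|\rangle_V\big]\le3\hat\epsilon_1+4\sqrt{\frac\kappa m}+\frac{4\Lambda}l.\tag{10}$$

**Step 4: the product bound.** Put $q=\gamma(K+\Lambda)$. The first events and change of measure give, for $\tau\in\mathcal T$,

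$$|D|\le\tau q+\mathbb E_A\big[w\langle\phi_\tau(e(A))\rangle_U+(1-w)\langle\phi_\tau(e(A))\rangle_V\big].$$

Since $|e_i|\le b$, the expectation is at most $b^2/(2\tau)$. By (8), (9) and $w,1-w\le\frac23$, it is also at most

$$\frac{4\kappa/m}{2\tau}+\frac23\sup_{\mathcal Q'\in\mathfrak H}\mathbb E_{P\sim\mathcal Q'}\big[\langle\phi_\tau(\Delta(P))\rangle_U+\langle\phi_\tau(\Delta(P))\rangle_V\big]\le\frac{4\kappa/m+2\hat\epsilon_2^2}{2\tau}+\frac{8\Lambda}l.$$

The last inequality uses the second events and $\phi_\tau(x)\le x^2/(2\tau)$. Thus

$$|D|\le\tau q+\frac{\sigma^2}{2\tau}+\frac{8\Lambda}l\qquad\text{for all }\tau\in\mathcal T.\tag{11}$$

Let $\tau^*=\sigma/\sqrt{2q}$. Since $q\ge1/l$, we have $\tau^*\le\sqrt{l/2}\le\max\mathcal T$. There are three cases.

- If $q\le4$ and $\tau^*\ge1/(4l)$, some $\tau\in\mathcal T$ is within a factor $\sqrt2$ of $\tau^*$. For it, the first two terms of (11) sum to at most $\frac32\sigma\sqrt q$.
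- If $q\le4$ and $\tau^*<1/(4l)$, take $\tau=1/(4l)$. The two terms sum to at most $1/l+\sigma\sqrt{q/2}$.
- If $q>4$, use (10). Cauchy–Schwarz gives $3\hat\epsilon_1+4\sqrt{\kappa/m}\le3\sqrt{2\hat\epsilon_2^2+4\kappa/m}$. Since also $|D|\le2b$, we get $|D|\le3\sigma+4\Lambda/l$.

In every case $|D|\le\frac32\sigma\sqrt q+9\Lambda/l$. Together with (10) and Step 1, this proves the theorem. ∎

*Proof of Theorem 4.1.* Apply Theorem A.1 to the Gaussian families of Section 2, using $\mathrm{KL}(\mathcal N(v,\alpha\mathrm{Id})\|\mathcal N(v',\alpha\mathrm{Id}))=\|v-v'\|^2/(2\alpha)$. Steps 1 and 3 do not involve $\pi$, so they also apply when $\rho$ is a point mass. ∎

## Appendix B. Rates for nearest-neighbor proxies

*Proof of Theorem 4.2.* We first show that, for $p\in\{1,2\}$,

$$\mathbb E\hat\epsilon_p\le c(\epsilon_0+\zeta_p+\epsilon_m),\qquad \zeta_p^p=\int_0^1pt^{p-1}\min\Big\{1,\frac{J(t)}{n_0}\Big\}\,dt.\tag{12}$$

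**Distance to the pilot set.** Let $\mathsf d_i=\min\{1,\min_{j\in I_0}\|z_i-z_j\|\}$. Fix a partition into $J(t)$ groups of diameter at most $t$, and draw $i$ uniformly from $V$. Given the set $I_0\cup\{i\}$, the index $i$ is uniform in it. The event $\mathsf d_i>t$ requires $i$ to be the only member of its group in this set, which is true of at most $J(t)$ members. Integrating the tail gives $\mathbb E\langle\mathsf d^p\rangle_V\le\zeta_p^p$.

**Embedding error.** Let $\xi=\max_{j\in L}\|\hat z_j-z_j\|$. Each norm has mean at most $a/\sqrt m$ and changes by at most $2a/m$ when one input changes. McDiarmid's inequality and a union bound give $\mathbb E\xi\le ca\sqrt{\log(2n_L)/m}$.

For $i\in V$, the definition of $\nu$ implies $\|z_i-z_{\nu(i)}\|\le\min_{j\in I_0}\|z_i-z_j\|+4\xi$. By (6),

$$\sup_f|R_i(f)-R_{\nu(i)}(f)|\le\chi_i:=\epsilon_0+\mathsf d_i+4\xi.$$

**Sampling noise.** Condition on $I_0$ and $V$. For $j\in L$ let

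$$F_j(P)=\log\mathbb E_{f\sim P}\exp\Big(\tfrac{3m}2\big(r_j(f)-R_j(f)\big)^2\Big).$$

For fixed $P$ these variables are independent, and $\mathbb Ee^{F_j(P)}\le2$ by (7). Split $e_i$ into $r_i-R_i$, $R_i-R_{\nu(i)}$ and $R_{\nu(i)}-r_{\nu(i)}$. The inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$ and Cauchy–Schwarz under $P$ give

$$\Delta_i(P)^2\le3\chi_i^2+\frac2m\big(F_i(P)+F_{\nu(i)}(P)\big).$$

The average of $F_i+F_{\nu(i)}$ over $V$ is a combination of the $F_j$, $j\in L$, whose weights sum to $2$ and are each at most $\omega$. It is therefore at most $2\log n_L+\omega F(P)$, where $F=\sum_{j\in L}(F_j-\log n_L)_+$.

By independence, $\mathbb Ee^{F(P)}\le(1+2/n_L)^{n_L}\le e^2$. So $Z=\log\mathbb E_{P\sim\mathcal P}e^{F(P)}$ is nonnegative with $\mathbb EZ\le2$. Change of measure gives $\mathbb E_{\mathcal Q'}F\le H+Z$ for all $\mathcal Q'\in\mathfrak H$. By the Minkowski and Jensen inequalities,

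$$\hat\epsilon_p\le\sqrt3\big(\epsilon_0+\langle\mathsf d^p\rangle_V^{1/p}+4\xi\big)+\sqrt{\frac2m\big(2\log n_L+\omega H+Z\big)}.$$

Taking expectations proves (12).

**The two rates.** We have $n_0\ge n_L/2$, $n_V\ge n_L/3$ and $\gamma\le12/n_L$. By (5) and (12),

$$\mathbb ET_{\rm btw}\le c\Lambda\left[\min\Big\{(\epsilon_0+\zeta_2+\epsilon_m)\sqrt{\frac K{n_L}},\ \epsilon_0+\zeta_1+\epsilon_m\Big\}+\frac1{n_L}\right].$$

For $J$ types, $\zeta_p^p\le J/n_0$. Using the first entry when $K\le J$ and the second otherwise gives (a).

In the $d$-dimensional case, split the integral in (12) at $t_0=J_0n_0^{-1/d}$. This gives $\zeta_p^p\le t_0^p\,d/(d-p)\le3t_0^p$. Using the first entry when $K\le n_L$ and the second otherwise gives (b). In both cases the term $1/n_L$ is absorbed. ∎

## Appendix C. Lower bounds

*Proof of Theorem 4.3.* Parts (a)–(c) share one construction, with an integer parameter $1\le M\le n_L$ and a real parameter $0<\eta\le\frac12$.

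**Construction.** Form cells $x=1,\dots,M$, each containing $q=\lfloor n/(2n_L)\rfloor\ge n/(4n_L)$ clients. Put the remaining clients in cell $0$. Let $G=\min\{M,\lfloor K\rfloor\}$. Choose disjoint blocks $\mathcal C_1,\dots,\mathcal C_G$, each consisting of $s=\lfloor M/G\rfloor\ge M/(2G)$ nonzero cells. Cells in blocks receive independent uniform signs $\theta_x$, and all other cells have $\theta_x=0$.

Every example of a client in cell $x$ equals $(x,\frac12+\eta\theta_x)$. Use the absolute loss, the two models $f_+\equiv0$ and $f_-\equiv1$, and the uniform prior $P$. For $v\in\{\pm1\}^G$, the algorithm $A_v$ returns $f_{v_j}$ on block $j$ and $f_+$ elsewhere. Then $\log|\mathcal A|\le K$, all $\kappa_i(A_v)=\log2$, and

$$\mathcal R_\theta(A_v)=\frac12+\frac{q\eta}n\sum_{j=1}^Gv_j\sum_{x\in\mathcal C_j}\theta_x.\tag{13}$$

**Slack.** Call a cell *unseen* if it contains no labeled client. Obtain $\theta'$ from $\theta$ by flipping the signs of all unseen cells. The pairs $(\theta,L)$ and $(\theta',L)$ have the same law and produce the same observations. Hence, with probability at least $1-\delta$, $\mathsf B(A_v)\ge\mathcal R_{\theta'}(A_v)$ for all $v$.

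Let $Z_j$ be the sum of the unseen signs in block $j$, and let $\Sigma=\sum_j|Z_j|$. On the event above, maximizing over $v$ shows that the slack under $\theta$ is at least $2q\eta\Sigma/n$.

A nonzero cell is seen with probability at most $qn_L/n\le\frac12$. So the number $N_j$ of unseen cells in block $j$ has mean at least $s/2$. A sum of $N$ independent uniform signs has mean absolute value at least $\sqrt{N/2}$ (Szarek, 1976). Therefore

$$\mathbb E|Z_j|\ge\mathbb E\sqrt{N_j/2}\ge\frac{\mathbb EN_j}{\sqrt{2s}}\ge\sqrt{s/8}.$$

Thus $\mathbb E\Sigma\ge G\sqrt{s/8}$, while $\mathbb E\Sigma^2\le G^2s$. The Paley–Zygmund inequality gives $\Pr(\Sigma\ge\frac12\mathbb E\Sigma)\ge\frac1{32}$. With probability at least $\frac1{32}-\delta>\frac1{50}$, the slack is therefore at least

$$\frac{\eta\sqrt{GM}}{16\,n_L}.\tag{14}$$

This probability is an average over $\theta$, so the same holds for some fixed $\theta$.

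**Part (a).** Take $M=J-1$ and $\eta=\frac12$, and let the vectors $\Phi(x)$ be orthonormal. The federation has $J$ types, and (14) is the claim.

**Part (b).** Take $M=n_L$. Let $\Phi$ map the cells to distinct points of a grid in $[0,1]^d$ with mesh $\mu=1/\lceil(M+1)^{1/d}\rceil\ge n_L^{-1/d}/4$. Set $\eta=(\epsilon_0+\mu)/4$. Risks in different cells differ by at most $2\eta\le\epsilon_0+\mu$, so (6) holds. Moreover, $J(t)\le(2\sqrt d/t)^d$ for $t\le1$. Again (14) is the claim.

**Part (c).** Take $M=n_L$, and move the signs from the labels to the inputs. A client in cell $x$ now has input $(x,\theta_x)$ and label $0$. On block $j$, let $A_v$ return the constant model $(1+v_j\theta_x)/2$. Elsewhere it returns the constant $0$.

All clients have the same risk function, so there is one type with $\Phi\equiv0$. Equation (13) holds with $\eta=\frac12$, up to an additive constant. Since $\kappa_i(A_v)=\log2$ always, flipping unseen signs changes nothing that the certificate can access. The argument for (14) applies unchanged.

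**Part (d).** Let $N=\lfloor e^\kappa\rfloor\ge4n_L^2$ and $\eta^2=(\log N)/(2m)\le\frac12$. Client $i$ has inputs $(i,\xi)$ with $\xi$ uniform on $\{\pm1\}^N$, and labels in $\{\pm1\}$. Use the zero-one loss, the models $f_j(i,\xi)=\xi_j$ for $j\le N$, and the uniform prior. For each $\theta\in\{1,\dots,N\}^n$, the algorithm $A_\theta$ returns $f_{\theta_i}$ on client $i$. Then $\kappa_i(A_\theta)=\log N\le\kappa$.

In the *null federation*, labels are independent uniform signs. It has one type with $\Phi\equiv0$, and every algorithm has risk $\frac12$. In federation $\theta$, client $i$ has $\mathbb E[y\mid\xi]=-\eta\xi_{\theta_i}$, so $A_\theta$ has risk $(1+\eta)/2$. Under the uniform mixture over $\theta$, the event

$$E=\Big\{\max_A\mathsf B(A)\ge\frac{1+\eta}2\Big\}$$

therefore has probability at least $1-\delta$.

Unlabeled data have the same law under the mixture and the null. Given $L$, the labeled clients are independent under both. The likelihood ratio of one labeled client is $\frac1N\sum_j\prod_{t=1}^m(1-\eta y_t\xi_{t,j})$. Its second moment under the null is

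$$1+\frac{(1+\eta^2)^m-1}N\le1+N^{-1/2}.$$

The total $\chi^2$-divergence is thus at most $e^{n_L/\sqrt N}-1\le e^{1/2}-1$. The total variation distance is at most half its square root, which is below $0.41$. So $E$ has probability above $\frac12$ under the null. On $E$, the slack is at least $\eta/2\ge c\sqrt{\kappa/m}$. ∎
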